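# A Sharp Accuracy Threshold for Policy Iteration on At-the-Money American Puts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li (*Symmetry*, 2022) prices American options by a policy iteration that fits one regression function to all $N$ exercise dates. We determine how accurate this regression must be, in the worst case over function classes, to meet a fixed pricing tolerance as $N$ grows. We treat at-the-money puts on the arithmetic or geometric mean of any number of nondegenerate Black–Scholes assets. The critical $L^2$ accuracy has order $N^{-5/4}$, whereas the general theory asks for $N^{-2}$. Errors of smaller order are harmless after sufficiently many iterations. Conversely, there are classes with approximation error $O(N^{-5/4})$ in which every exercise policy loses almost the whole value of the option. For finite classes with zero approximation error and entropy at most $(\log N)^6$, the critical number of fresh paths per iteration is $N^{5/2}$ up to logarithms, for the worst initial function and polynomially many iterations.

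**Keywords:** American options; Monte Carlo; optimal stopping; policy iteration; lower bounds

## 1. Introduction

American options on several assets are usually priced by simulation, with exercise restricted to $N$ dates. The methods of Longstaff and Schwartz [1] and Tsitsiklis and Van Roy [2] run one regression per date. Error bounds were proved by Egloff [3] and Zanger [4], and Belomestny [5] found optimal rates in the number of paths for fixed $N$. Since continuous exercise corresponds to $N\to\infty$, the dependence on $N$ also matters.

Another group of methods improves a whole exercise policy at each step. Kolodko and Schoenmakers [6] developed such an iteration, and Bender and Schoenmakers [7] studied its stability. Reisinger and Witte [8] showed that, on a finite-difference grid, policy iteration moves the exercise boundary of a put by at most one node per step. Li, Szepesvári and Schuurmans [9] bounded the error of least-squares policy iteration. N. Li [10] proposed evaluating each policy by a single regression in time and state, and proved a finite-sample bound. That proof uses a lemma of Antos et al. [11] carrying the factor $(1-\gamma)^{-2}$, where $\gamma$ is the one-period discount factor. At fixed maturity this factor has order $N^2$, so the general theory asks for regression errors of order $N^{-2}$ and about $N^4$ paths.

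For general Markov decision processes, the quadratic factor is attained in examples of Bertsekas and Tsitsiklis [12] and Russo [13]. Xi and Xie [14] showed that sampling noise alone can hold fitted Q-iteration in a cycle and force a quartic dependence of the sample size on the horizon. These examples use specially built decision processes. We know of no earlier result that identifies the correct order for a standard option.

In this paper, we find that order for the at-the-money Black–Scholes puts used in the experiments of [10]. For any fixed pricing tolerance, we show the following.

- (a) Regression errors below a small multiple of $N^{-5/4}$ suffice, in every dimension (Theorem 1).
- (b) Some classes whose approximation error is a larger multiple of $N^{-5/4}$ contain only nearly worthless policies (Theorem 2).
- (c) With $N^{5/2}$ paths per iteration and a bad initial function, the algorithm can fail on a small finite class with no approximation error (Theorem 3). An additional logarithmic factor in the number of paths prevents this.

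The classes in (b) and (c) are constructed for the purpose. They limit every bound that depends on the class only through its approximation error and covering numbers, as the bound in [10] does. They do not show that polynomials or neural networks fail.

Sections 2 and 3 describe the options and the algorithm. Section 4 states the upper bound, Section 5 gives the examples, and Section 6 concludes. The proofs are collected in Appendix A.

## 2. American Puts and Stopping Times

Let $d\ge1$ and

$$S_t^i=S_0^i\exp\big((r-\delta-\tfrac12\sigma^2)t+\sigma W_t^i\big),\qquad 0\le t\le T,\quad i=1,\dots,d, \tag{1}$$

where $r,\delta\ge0$, $\sigma>0$, and the Brownian motion $W$ has a nonsingular correlation matrix $\rho$. Let $I(x)$ be the arithmetic or the geometric mean of the coordinates of $x\in(0,\infty)^d$. We take the strike as the unit of money and assume throughout that

$$g(x)=(1-I(x))^+,\qquad I(S_0)=1. \tag{2}$$

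For $d=1$, this is the ordinary at-the-money put. We call these data *the model* and keep them fixed as $N$ varies.

Put $\Delta=T/N$, $t_n=n\Delta$, $\gamma=e^{-r\Delta}$ and $X_n=S_{t_n}$. For a function of date and state, define

$$Qf(n,x)=\gamma\,\mathrm E[f(n+1,X_{n+1})\mid X_n=x]\quad(n<N),\qquad Qf(N,\cdot)=0,\qquad \Gamma=\sum_{i\ge1}Q^i .$$

Exercise is allowed at dates $1,\dots,N$. The optimal value and continuation value satisfy $V^*=\max(g,C^*)$ and $C^*=QV^*$. The price $V_0=C^*(0,S_0)$ is at least $e^{-rT}\mathrm Eg(S_T)$, which is positive and independent of $N$.

A function $f$ determines a family $\tau(f)$ of stopping times by

$$\tau_n(f)=\min\{k\ge n:\ k=N\ \text{ or }\ g(X_k)\ge f(k,X_k)\}. \tag{3}$$

For $\tau=\tau(f)$, let $V^\tau(n,x)=\mathrm E[\gamma^{\tau_n-n}g(X_{\tau_n})\mid X_n=x]$ and $C^\tau=QV^\tau$. Thus $V^\tau$ equals $g$ where the policy stops and $C^\tau$ elsewhere, and $0\le C^\tau\le C^*\le1$. As in [10], we use the norm

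$$\|f\|^2=\frac1N\sum_{n=0}^{N-1}\mathrm E f(n,X_n)^2 .$$

## 3. Iteration Algorithm

The algorithm of [10] starts from a function $f_0$ in a class $\mathcal F$. For $j=1,\dots,J-1$, it sets $\tau^j=\tau(f_{j-1})$ and simulates $M$ paths $(x_n^i)$. As in the analysis in [10], these paths are independent of all earlier ones. Let $Z_n^i$ be the discounted payoff $\gamma^{\tau^j_{n+1}-n}g(X_{\tau^j_{n+1}})$ on path $i$. The algorithm minimizes

$$\frac1{NM}\sum_{i=1}^M\sum_{n=0}^{N-1}\big(f(n,x_n^i)-Z_n^i\big)^2 \tag{4}$$

over $f\in\mathcal F$ and truncates the minimizer to $[-1,1]$ to obtain $f_j$. Since $0\le g<1$, truncation does not change (3). The output is $\tau^J=\tau(f_{J-1})$, with value $\bar V_0=C^{\tau^J}(0,S_0)$.

We write $V^j=V^{\tau^j}$ and $C^j=C^{\tau^j}$. The *regression error* is $e_j=f_j-C^j$, with $e_j(N,\cdot)=0$. This notation makes sense for any sequence of measurable functions $f_j$ with values in $[-1,1]$, however it is produced. The classical propagation bound [11,12] takes the following form.

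**Proposition 1.** *For any such sequence,*

$$C^{j+1}\ge Q\max(g,C^j)-\Gamma|e_j|. \tag{5}$$

*If $J>N$, then*

$$C^*-C^J\le\sum_{k=1}^NQ^{k-1}\Gamma|e_{J-k}|,\qquad \max_{n<N}\mathrm E(C^*-C^J)(n,X_n)\le N\sum_{j=J-N}^{J-1}\|e_j\|. \tag{6}$$

The approximation error used in [10] is

$$\varepsilon(\mathcal F)=\sup_{f'\in\mathcal F}\inf_{f\in\mathcal F}\|f-C^{\tau(f')}\| .$$

Let $\mathcal N$ be the supremum of the empirical $L^1$ covering numbers of the truncated class at radius $1/M$, over all dates and all samples of $M$ states. For $M\ge2$, the least-squares step satisfies

$$\mathrm E\|e_j\|^2\le2\,\varepsilon(\mathcal F)^2+c_0\frac{(\log M)^2(1+\log\mathcal N)}M \tag{7}$$

with an absolute constant $c_0$. This is shown in Equations (A1)–(A3) of [10], following Bauer and Kohler [15]. We use it only in Corollary 1.

## 4. Convergence Analysis

Our upper bound allows the regression errors to be chosen by an adversary.

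**Theorem 1.** *Assume (1) and (2). For every $\beta>0$, there is a constant $c_1$, depending only on $\beta$ and the model, with the following property. Let $N\ge1$, $m=\lceil c_1\sqrt N\rceil$ and $J>m$. Then every sequence of measurable functions $f_0,\dots,f_{J-1}$ with values in $[-1,1]$ satisfies*

$$\max_{n<N}\mathrm E(C^*-C^J)(n,X_n)\le\beta+c_1N^2\sum_{j=J-m}^{J-1}\|e_j\|^2 . \tag{8}$$

The left side of (8) dominates both $V_0-\bar V_0$ and $\|C^*-C^J\|^2$. If $\|e_j\|\le\epsilon$ for all $j$, the last term is at most a constant times $(N^{5/4}\epsilon)^2$.

The proof slides a family of subsolutions under the policy values, a device familiar from free boundary problems [16]. The subsolution has a convex corner that produces a gain of order $N^{-1/2}$ in one period, which lets it rise by that order in each iteration. We bound the damage done by $e_j$ using a function of the relative asset prices alone. Such a function cannot flatten the corner in the direction in which all prices move together.

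**Corollary 1.** *Assume (1) and (2), and let $\beta>0$, $M\ge2$ and $J>\lceil c_1\sqrt N\rceil$. The algorithm of Section 3 satisfies*

$$\mathrm E(V_0-\bar V_0)\le\beta+c_2N^{5/2}\left(\varepsilon(\mathcal F)^2+\frac{(\log M)^2(1+\log\mathcal N)}M\right), \tag{9}$$

*where $c_2$ depends only on $\beta$ and the model. The same bound holds for $\mathrm E\|C^*-C^J\|^2$.*

**Remark 1.** These bounds concern a fixed tolerance and a growing number of dates. They do not improve the rate in $M$ for fixed $N$, and we have not optimized the dependence on $\beta$.

## 5. Examples and Lower Bounds

### 5.1. Approximation Error

**Theorem 2.** *Assume (1) and (2). For every $\beta>0$, there is a constant $c_3$ such that, for all large $N$, some class $\mathcal F$ of at most $N$ functions with values in $[0,1]$ satisfies*

$$\varepsilon(\mathcal F)\le c_3N^{-5/4}\qquad\text{and}\qquad C^{\tau(f)}(0,S_0)\le\beta\quad\text{for every }f\in\mathcal F .$$

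*Hence $\bar V_0\le\beta$ for every initial function in $\mathcal F$, every $M$ and every $J$.*

The idea is as follows. Suppose that a policy stops in every state at date $n+1$. At date $n$, waiting then gains only about $N^{-1/2}$, mainly on a set of probability about $N^{-1/2}$ around the strike. One date has weight $1/N$ in the norm, so an error of squared norm about $N^{-5/2}$ makes the next policy stop everywhere at date $n$. The premature exercise therefore travels from maturity toward the present. An error that moves one step per iteration also drives the chain example in [12].

Together, the two theorems locate the threshold. Let $J/\sqrt N\to\infty$, and let $M$ be large enough that the sampling term in (9) vanishes in the limit. If $N^{5/4}\epsilon_N\to0$, then $\mathrm E(V_0-\bar V_0)\to0$ for all classes with $\varepsilon(\mathcal F)\le\epsilon_N$. If $N^{5/4}\epsilon_N\to\infty$, then $\bar V_0\to0$ for some such classes.

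**Remark 2.** Theorem 1 depends on the kink of the payoff. Suppose instead that $g$ has two bounded derivatives in the log-prices, takes values in $[0,1)$, and satisfies $e^{-rT}\mathrm Eg(S_T)>g(S_0)$. Then $Qg-g=O(1/N)$ before maturity. By (A11) below and optional stopping, the same construction gives $\varepsilon(\mathcal F)=O(N^{-3/2})$ and policies worth at most $g(S_0)+\beta$. Thus no bound valid for all stopping problems can imply (8).

### 5.2. Number of Sample Paths

Sampling noise can produce the same failure when the class contains the exact value of each of its policies. In the setting of [14], noise similarly sustains a cycle of fitted Q-iteration. Here the noise is that of the put's own payoff.

**Theorem 3.** *Assume (1) and (2). For every $\beta>0$, there is a constant $c_4$ such that the following holds for all large $N$ and all $M$ with $N\le M\le N^{5/2}$. There are a finite class $\mathcal F$ and an initial function $f_0\in\mathcal F$ with*

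$$C^*\in\mathcal F,\qquad\varepsilon(\mathcal F)=0,\qquad\log|\mathcal F|\le(\log N)^6,$$

*for which the algorithm of Section 3 satisfies, for every $J$,*

$$\mathrm P(\bar V_0\le\beta)\ge1-J\exp\big(-(\log N)^2/c_4\big).$$

Since $\mathcal N\le|\mathcal F|$, Corollary 1 shows that $M=\lceil N^{5/2}(\log N)^9\rceil$ paths make the expected pricing error vanish for every class with these three properties, provided that $J/\sqrt N\to\infty$. The exponent $5/2$ is therefore exact for polynomially many iterations.

## 6. Conclusions

For at-the-money Black–Scholes basket puts and a fixed tolerance, we determined the worst-case requirements of the algorithm in [10]. The regression must be accurate to order $N^{-5/4}$, and for small finite classes with zero approximation error the critical sample size is $N^{5/2}$ up to logarithms. The general requirements $N^{-2}$ and $N^4$ can thus be relaxed to these orders and no further.

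Two questions remain open. The first is whether a linear space can attain the lower bounds for these options. The second is what happens away from the money, where our proof does not apply because paths rarely visit the strike at early dates.

## Appendix A. Proofs

We may assume $\beta\le1$. The letter $c$ denotes a constant that depends only on $\beta$ and the model and may increase from line to line. "Large $N$" means $N$ beyond such a constant.

**Proof of Proposition 1.** Put $\widetilde V=\max(g,C^j)\ge V^j$. At date $N$, we have $\widetilde V=V^{j+1}$. Where $\tau^{j+1}$ stops before $N$, we have $g\ge C^j-|e_j|$, so $\widetilde V-V^{j+1}\le|e_j|$. Where it continues, $\widetilde V\le C^j+|e_j|\le Q\widetilde V+|e_j|$, so

$$\widetilde V-V^{j+1}\le|e_j|+Q(\widetilde V-V^{j+1}).$$

Backward induction gives $\widetilde V-V^{j+1}\le|e_j|+\Gamma|e_j|$, and applying $Q$ proves (5).

It follows that $C^*-C^{j+1}\le Q(C^*-C^j)+\Gamma|e_j|$. Since $Q^N(C^*-C^j)=0$, iterating gives the first part of (6). The second part follows from $\sum_n\mathrm E|e_j(n,X_n)|\le N\|e_j\|$. □

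We next record three facts about the model. First, at dates before $N$, the one-period gain $h=Qg-g$ depends only on $x$. Both means satisfy $\gamma\mathrm E[I(X_{n+1})\mid X_n]\le I(X_n)$. Hence $Qg\ge(\gamma-I)^+$ and

$$h\ge-r\Delta. \tag{A1}$$

Second, the prices have an independent common factor. Let $\mathbf 1=(1,\dots,1)^\top$ and

$$s^2=\frac{\sigma^2}{\mathbf 1^\top\rho^{-1}\mathbf 1},\qquad U_t=\frac{\sigma\,\mathbf 1^\top\rho^{-1}W_t}{\mathbf 1^\top\rho^{-1}\mathbf 1},\qquad Y_t=\log S_t-U_t\mathbf 1 .$$

Then $\operatorname{Var}U_t=\operatorname{Cov}(\sigma W^i_t,U_t)=s^2t$. Thus the Brownian motion $U$ is independent of the Markov process $Y$. Both are functions of $(t,S_t)$, and we identify a state $x$ with the values $(w,y)$ of $(U,Y)$. We write $p_t$ for the density of $U_t$.

Third, homogeneity of $I$ gives

$$z:=\log I(x)=w+\zeta,\qquad\zeta:=\log I(e^y).$$

By (2), the processes $z_t$ and $\zeta_t$ start at zero. The gradient of $\log I$ in the log-prices is a probability vector. Itô's formula shows that the drifts and volatilities of $z_t$ and $\zeta_t$ are bounded in absolute value by $\Lambda=r+\delta+\sigma+\sigma^2$. In particular, from any state,

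$$\mathrm E\sup_{v'\le v}|z_{t+v'}-z_t|+\mathrm E\sup_{v'\le v}|\zeta_{t+v'}-\zeta_t|\le c\sqrt v\qquad(v\le T). \tag{A2}$$

The first lemma lets us discard states to which the norm gives little weight.

**Lemma A1.** *There is a function $\chi(t,v)\ge0$, nondecreasing in $|v|$, such that $\Xi(n,x)=\chi(t_n,z)+\chi(t_n,\zeta)$ satisfies, for $1\le n\le N$,*

$$Q\Xi\le\Xi,\qquad\mathrm E\,\Xi(n,X_n)\le\beta .$$

*Moreover, $\Xi(n,x)<5$ implies $p_t(w)\ge1/c$ for all $t\in[t_n,T]$.*

**Proof.** Put $\theta=1/(8\Lambda^2)$ and $a=\theta s^2/4$. Let $v_t$ be $z_t$ or $\zeta_t$, and write $q=v_t^2/t$. By Itô's formula, the drift of $t^ae^{\theta q}$ is at most

$$t^{a-1}e^{\theta q}\Big(a+\tfrac18+2\theta\Lambda\sqrt{qT}-\tfrac34\theta q\Big).$$

The bracket is negative for large $q$, so this is at most $aA_1t^{a-1}$ for a constant $A_1>0$. Set

$$\chi_0(t,v)=t^ae^{\theta v^2/t}+A_1(T^a-t^a).$$

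Started from any state at a positive time, $\chi_0(t,v_t)$ is a nonnegative local supermartingale, and hence a supermartingale.

The martingale part of $v_t$ is sub-Gaussian with variance proxy $\Lambda^2t$, and $v_0=0$. Therefore $\mathrm Ee^{\theta v_t^2/t}\le\sqrt2\,e^{T/4}$, and $\mathrm E\chi_0(t,v_t)\le A_2$ for a constant $A_2$. Taking $\chi=\beta\chi_0/(2A_2)$ gives the first two claims.

If $\Xi(n,x)<5$, then

$$w^2\le2z^2+2\zeta^2\le\frac{4t_n}\theta\Big(\log\frac{10A_2}\beta+a\log\frac1{t_n}\Big)\le s^2t_n\log\frac{A_3}{t_n}$$

for a constant $A_3\ge eT$. The function $t\log(A_3/t)$ increases on $(0,T]$. Hence $p_t(w)\ge(2\pi s^2A_3)^{-1/2}$ for $t\in[t_n,T]$. □

**Lemma A2.** *Let $e$ be bounded, with $e(N,\cdot)=0$, and put*

$$G(n,y)=\sum_{k=n}^{N-1}\mathrm E[e(k,X_k)^2\mid Y_{t_n}=y].$$

*Then $QG\le G$ and $\mathrm EG(n,Y_{t_n})\le N\|e\|^2$. Furthermore,*

$$\Gamma\big(e^21_{\{\Xi<5\}}\big)\le c\sqrt N\,QG\quad\text{everywhere}, \tag{A3}$$

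$$(\Gamma|e|)^2\le cN\,QG\quad\text{on }\{\Xi<5\}. \tag{A4}$$

**Proof.** In the definition of $G$, the variable $U_{t_k}$ has its unconditional law, and $Y$ follows its transition kernel. The first two claims follow from the tower property.

Fix $(n,w,y)$ and put $G_i=\mathrm E[e(n+i,X_{n+i})^2\mid Y_{t_n}=y]$, so that $QG=\gamma\sum_{i\ge1}G_i$. Write $t=t_n$ and $v=i\Delta$. Conditioning also on $U_t=w$ replaces the density $p_{t+v}(w')$ by $p_v(w'-w)$ and leaves the law of $Y$ unchanged.

At a destination with $\Xi<5$, the ratio of these densities is at most $cp_\Delta(0)\le c\sqrt N$, by Lemma A1. Summing over $i$ proves (A3).

If the starting point has $\Xi<5$, a Gaussian integral and Lemma A1 give

$$\int\frac{p_v(w'-w)^2}{p_{t+v}(w')}\,dw'=\frac{t+v}{\sqrt{v(2t+v)}}\exp\frac{w^2}{s^2(2t+v)}\le\frac1{s\sqrt v\,p_{t+v/2}(w)}\le\frac c{\sqrt v}.$$

By the Cauchy–Schwarz inequality, $Q^i|e|\le c(i\Delta)^{-1/4}G_i^{1/2}$. A second application, together with $\sum_{i\le N}(i\Delta)^{-1/2}\le cN$, proves (A4). □

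Let $u=V^*-g\in[0,1]$. We call a function $\varphi$ on dates $1,\dots,N$ *admissible* if

$$\varphi=u-b-\Xi-R,$$

where $b\ge\beta$ is a number and $R\ge0$ is a bounded function of $(n,y)$ alone with $QR\le R$.

**Lemma A3.** *There is $\kappa>0$, depending only on $\beta$ and the model, such that for large $N$, every admissible $\varphi$, every $a\ge-\beta/2$, and all $n<N$ and $x$,*

$$\mathrm P\big(|\varphi(n+1,X_{n+1})-a|\ge\kappa\sqrt\Delta\ \big|\ X_n=x\big)\ge\tfrac12 .$$

**Proof.** Fix the date $n+1$ and the value of $Y_{t_{n+1}}$, and regard all functions as functions of $z$. Backward induction shows that $V^*$ is convex and nonincreasing in $e^z$.

On $z\le0$, the function $u$ is convex in $e^z$ and $0\le u\le e^z$. Hence $e^{-z}u$ is nondecreasing. If $z'<z\le0$ and $u(z')\ge\beta/4$, it follows that

$$u(z)-u(z')\ge\tfrac\beta4(z-z').$$

On $z>0$, we have $u=V^*\le c/z$ by (A2), because a positive payoff requires $z$ to become negative. Choose a constant $z_*>0$ such that $u\le\beta/8$ for $z\ge z_*$. If $0\le z'<z$ and $u(z)\ge\beta/4$, convexity gives

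$$\frac{u(z')-u(z)}{e^z-e^{z'}}\ge\frac{u(z)-u(z_*)}{e^{z_*}-e^z}\ge\frac{\beta e^{-z_*}}8=:\kappa_0 .$$

Thus, on either half-line, $u$ decreases in $|z|$ at rate at least $\kappa_0$ wherever $u\ge\beta/4$. The same holds for $\varphi$, because $\chi(t_{n+1},z)$ is nondecreasing in $|z|$ and the remaining terms are fixed.

Put $\kappa=\kappa_0s/4$, and take $N$ so large that $\kappa\sqrt\Delta\le\beta/4$. On the set $\{z:|\varphi-a|<\kappa\sqrt\Delta\}$, we have $u\ge\beta/4$. This set therefore has Lebesgue measure at most $4\kappa\sqrt\Delta/\kappa_0=s\sqrt\Delta$. Given $X_n$ and $Y_{t_{n+1}}$, the variable $z_{t_{n+1}}$ is Gaussian with variance $s^2\Delta$. It lies in the set with probability at most $(2\pi)^{-1/2}<1/2$. □

Fix $\lambda\in(0,\beta/2]$ with $128r\lambda\le\kappa^2$, and put $\nu=\kappa\sqrt\Delta/20$. Define a convex function $F$ by $F(0)=0$ and

$$F'(a)=1\quad(a>0),\qquad F'(a)=\max\Big(\frac12+\frac a{8\lambda},\frac14\Big)\quad(a<0).$$

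It satisfies

$$F(a)\ge\tfrac34a+\tfrac14|a|\ge a,\qquad F(a-4v)\le F(a)-v\quad(v\ge0). \tag{A5}$$

In particular, $F(a)\le a/4$ for $a\le0$.

**Lemma A4.** *Let $N$ be large and $\varphi$ admissible. At every point with $1\le n<N$ and $\varphi\ge-\lambda$,*

$$Q\big(g+F(\varphi)\big)-g\ge\max\Big\{F(\varphi),\ \tfrac34\varphi+2\nu\Big\}.$$

**Proof.** Condition on the given point and write $\Phi=\varphi(n+1,X_{n+1})$. The left side equals $h+\gamma\mathrm EF(\Phi)$. At this point $u\ge\beta-\lambda>0$, so $V^*=C^*$ and $u=h+Qu$. Since $Q(b+\Xi+R)\le b+\Xi+R$, we obtain

$$h+\gamma\mathrm E\Phi\ge\varphi. \tag{A6}$$

By (A1), (A5), (A6) and Lemma A3 with $a=0$,

$$h+\gamma\mathrm EF(\Phi)\ge\tfrac34\varphi-\tfrac14r\Delta+\tfrac18\gamma\kappa\sqrt\Delta\ge\tfrac34\varphi+2\nu$$

for large $N$.

If $\varphi\ge0$, the other inequality follows from $F(\Phi)\ge\Phi$ and (A6). Suppose that $-\lambda\le\varphi<0$. For almost every $v$ with $|v-\varphi|\le\lambda$, we have $|F'(v)-F'(\varphi)|\ge|v-\varphi|/(8\lambda)$. For positive $v$, this follows from the jump of $F'$ at zero. When $\kappa\sqrt\Delta\le\lambda$, convexity therefore gives

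$$F(\Phi)\ge F(\varphi)+F'(\varphi)(\Phi-\varphi)+\frac{\kappa^2\Delta}{16\lambda}1_{\{|\Phi-\varphi|\ge\kappa\sqrt\Delta\}} .$$

Apply Lemma A3 with $a=\varphi(n,x)$, and use (A6) and $\gamma\ge1/2$. This yields

$$\begin{aligned}h+\gamma\mathrm EF(\Phi)&\ge\gamma F(\varphi)+(1-F'(\varphi))h+F'(\varphi)(1-\gamma)\varphi+\frac{\kappa^2\Delta}{64\lambda}\\&\ge F(\varphi)-2r\Delta+\frac{\kappa^2\Delta}{64\lambda}\ \ge\ F(\varphi).\qquad\square\end{aligned}$$

**Proof of Theorem 1.** First let $N$ be large, so that Lemma A4 applies, $\nu\le\lambda$ and $r\Delta\le\lambda/8$. Let $G_j$ be the function of Lemma A2 for $e=e_j$. We claim that there is a constant $c'$ with the following property. If $\varphi$ and $\varphi'=\varphi+\nu$ are admissible, then

$$C^j\ge Q\big(g+F(\varphi)\big)\quad\Longrightarrow\quad C^{j+1}\ge Q\big(g+F(\varphi'-4c'NG_j)\big), \tag{A7}$$

where both inequalities are understood at all dates and states.

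Assume the left inequality and put $D=g+F(\varphi')-V^{j+1}$. At date $N$, we have $u=0$ and so $D\le0$. At dates $1,\dots,N-1$, there are three cases.

*Case 1: $\varphi'<-\lambda$.* If $\Xi\ge5$, then $\varphi'\le-4$, so $F(\varphi')\le-1$ and $D\le0$. Otherwise, (5) and (A1) give

$$V^{j+1}\ge\min(g,C^{j+1})\ge g-r\Delta-\Gamma|e_j| .$$

By (A4) and $QG_j\le G_j$,

$$D\le-\frac\lambda8+\sqrt{cNG_j}\le\frac{2c}\lambda NG_j .$$

*Case 2: $\varphi'\ge-\lambda$ and $\tau^{j+1}$ continues.* Here $V^{j+1}=QV^{j+1}$, and Lemma A4 for $\varphi'$ gives $D\le QD$.

*Case 3: $\varphi'\ge-\lambda$ and $\tau^{j+1}$ stops.* Here $D=F(\varphi')$, which is nonpositive unless $\varphi'>0$. If $\varphi'>0$, then $\Xi<5$ and $\varphi>-\lambda$. The assumption and Lemma A4 for $\varphi$ give

$$-e_j\ge C^j-g\ge\tfrac34\varphi+2\nu\ge\tfrac34\varphi'+\nu .$$

Hence $e_j^2\ge3\nu\varphi'$, and $D\le\nu^{-1}e_j^21_{\{\Xi<5\}}$.

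Now consider

$$H=cNG_j+\nu^{-1}\sum_{i\ge0}Q^i\big(e_j^21_{\{\Xi<5\}}\big).$$

This function is nonnegative and satisfies $QH\le H$. For $c$ large enough, it dominates $D$ in Cases 1 and 3. Backward induction, using Case 2, gives $D\le H$ at all dates $1,\dots,N$. By (A3) and $\nu^{-1}\le c\sqrt N$, we have $QD\le QH\le c'NQG_j$ for a constant $c'$. Therefore

$$C^{j+1}=Q\big(g+F(\varphi')\big)-QD\ge Q\big(g+F(\varphi')-c'NG_j\big),$$

and (A5) proves (A7).

Let $m_0=\lfloor(5-\beta)/\nu\rfloor\le c\sqrt N$ and $j_0=J-m_0$. By taking $c_1$ large, we ensure that $m_0\le m$ and $j_0\ge1$. For $j_0\le j\le J$, the function

$$\varphi_j=u-\big(5-(j-j_0)\nu\big)-\Xi-4c'N\sum_{i=j_0}^{j-1}G_i$$

is admissible. Since $\varphi_{j_0}\le-4$, we have $C^{j_0}\ge0\ge Q(g+F(\varphi_{j_0}))$. Applying (A7) repeatedly, and then (A5), gives $C^J\ge Q(g+\varphi_J)$. Because $5-m_0\nu\le2\beta$, this implies

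$$C^*-C^J\le2\beta+Q\Xi+4c'N\sum_{j=j_0}^{J-1}QG_j . \tag{A8}$$

Taking expectations and using Lemmas A1 and A2 proves (8) for large $N$, with $3\beta$ in place of $\beta$. Replacing $\beta$ by $\beta/3$ gives the stated form.

It remains to treat $N\le N_0$, where $N_0$ is a constant. Take $c_1\ge\max(\sqrt{N_0},N_0/(4\beta))$, so that $m\ge N$. Then (8) follows from (6) and

$$N\|e_j\|\le\frac\beta N+\frac{N^3\|e_j\|^2}{4\beta}.\qquad\square$$

**Proof of Corollary 1.** Truncate $f_0$, which leaves $\tau^1$ unchanged. Apply (8) to each realization of the algorithm, take expectations, and insert (7) into each of the $m$ terms. □

For the lower bounds, we need one more estimate. Let $P_t(x)=e^{-rt}\mathrm E[g(S_t)\mid S_0=x]$ be the European price.

**Lemma A5.** *For $0\le i<N$ and every $x$,*

$$\mathrm E[h^+(X_i)\mid X_0=x]\le c\sqrt{\Delta/(i+1)}. \tag{A9}$$

*Consequently, $\mathrm Eh^+(X_n)^2\le c/(N\sqrt n)$ for $1\le n<N$.*

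**Proof.** The payoff is bounded and Lipschitz in the log-prices, and $W_t$ has the law of $\sqrt t\,W_1$. Hence $|P_t-P_{t'}|\le c|\sqrt t-\sqrt{t'}|$ on $[0,T]$, uniformly in $x$. Also,

$$\gamma^i\mathrm E[h(X_i)\mid X_0=x]=P_{(i+1)\Delta}(x)-P_{i\Delta}(x),$$

and $h^+\le h+r\Delta$ by (A1). This proves (A9). The case $i=0$ gives $h^+\le c\sqrt\Delta$, and combining it with the case $i=n$ proves the last claim. □

**Proof of Theorem 2.** By (A2) and $g\le|z|$, we can fix $\vartheta\in(0,1/6]$ such that $\mathrm E\sup_{t\le2\vartheta T}g(S_t)\le\beta$. Put $\ell=\lfloor\vartheta N\rfloor$. For $k\in\mathbb Z/\ell\mathbb Z$, let

$$\mathcal S_k=\{n:\ \ell\le n<N,\ \ n+k\equiv0\pmod\ell\}.$$

We define functions for all $k$ at once, by backward induction on the date. Start from $V_k(N,\cdot)=g$. At date $n<N$, set

$$C_k=QV_k,\qquad f_k=\begin{cases}\min(C_k,g),&n\in\mathcal S_k,\\C_k,&n\notin\mathcal S_k,\end{cases}\qquad V_{k+1}=\begin{cases}g,&g\ge f_k,\\C_{k+1},&g<f_k.\end{cases} \tag{A10}$$

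Then $C^{\tau(f_k)}=C_{k+1}$. Let $\mathcal F=\{f_k:k\in\mathbb Z/\ell\mathbb Z\}$.

The policy $\tau(f_k)$ stops in every state at the dates in $\mathcal S_k$. One of these dates is smaller than $2\ell$, so its value is at most $\beta$.

If $n\in\mathcal S_k$, then $n+1\in\mathcal S_{k-1}\cup\{N\}$. Thus $V_k(n+1,\cdot)=g$ and $C_k(n,\cdot)=g+h$. It follows that

$$f_k-C_k=-h^+1_{\{n\in\mathcal S_k\}} . \tag{A11}$$

Since $|\mathcal S_k|\le N/\ell$, Lemma A5 gives

$$\varepsilon(\mathcal F)^2\le\max_k\|f_k-C_k\|^2\le\frac1N\cdot\frac N\ell\cdot\frac c{N\sqrt\ell}\le cN^{-5/2}. \tag{A12}$$

□

**Proof of Theorem 3.** In this proof, $f_k$ and $C_k$ are the functions in (A10). We add perturbations to $f_k$ that leave its policy unchanged but fit enough noise to beat every exact value function in the class.

*Step 1: a region where the policies continue.* Apply (5) to the periodic sequence $(f_k)$, whose errors are given by (A11). Suppose that the residue of $n+k$ modulo $\ell$ lies in $[2,\ell/2]$. Every later date of $\mathcal S_{k-1}$ is then at least $\ell/2$ steps away, and there are at most $c$ such dates. By (A9), at date $n$,

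$$C_k\ge Q\max(g,C_{k-1})-c\Delta .$$

The residue is unchanged when $(k,n)$ is replaced by $(k-1,n+1)$. Induction on $i$ therefore gives

$$C_k(n,\cdot)\ge P_{i\Delta}-c\,i\Delta\qquad(1\le i\le N-n). \tag{A13}$$

If $0\le z\le\sqrt t$, then $P_t\ge\sqrt t/c$. Indeed, by (A2), the increment of $\zeta$ over time $t$ is at most $c\sqrt t$ with probability at least $1/2$. Independently, the increment of $U$ is below $-(c+2)\sqrt t$ with a fixed positive probability. When both events occur, the payoff is at least $1-e^{-\sqrt t}$.

Choose $i\Delta$ in (A13) close to a sufficiently small constant. We obtain constants $a_0,z_0>0$ such that $C_k\ge a_0$ whenever $0\le z\le z_0$, $n\le N/2$, and the residue of $n+k$ lies in $[2,\ell/2]$.

For large $N$ and each $k$, there is an interval $\mathcal I_k\subset[\ell,3\ell]$ of at least $\ell/3$ dates on which this residue lies in $[3,\ell/2]$. It avoids $\mathcal S_k$ and $\mathcal S_{k-1}$, so

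$$g=0,\qquad f_{k-1}\ge a_0,\qquad f_k=C_k\ge a_0\qquad(n\in\mathcal I_k,\ 0\le z\le z_0). \tag{A14}$$

*Step 2: noise in small cells.* Put $L=\lceil(\log N)^2\rceil$. Divide $[z_0/2,z_0)$ into $L$ equal intervals. Inside $\mathcal I_k$, take $L^2$ disjoint blocks of $\lfloor\vartheta_1N/L^2\rfloor$ consecutive dates, where $\vartheta_1\le\vartheta/4$ is a small constant. A *cell* is the product of a block and an interval, so there are $L^3$ cells.

A path stays in a given interval throughout a given block with probability at least $1/(cL)$. To see this, note that at the first time $t$ of the block, the density $\mathrm Ep_t(\cdot-\zeta_t)$ of $z_t$ is at least $1/c$ on $[0,z_0]$. From the middle third of the interval, (A2) shows that the path stays inside with probability at least $1/2$, if $\vartheta_1$ is small enough.

Let $Z_n=\gamma^{\tau_{n+1}-n}g(X_{\tau_{n+1}})$ for $\tau=\tau(f_{k-1})$. Its conditional mean given the path up to date $n$ is $C_k(n,X_n)$. For a cell $A$, put

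$$\xi_A=\frac1N\sum_{n=0}^{N-1}1_A(n,z_{t_n})\big(Z_n-C_k(n,X_n)\big).$$

Then $\mathrm E\xi_A=0$ and $\sum_A|\xi_A|\le1$.

From any state with $z\ge z_0/2$, the process $z$ stays positive until maturity with probability at least $1/c$. Indeed, by (A2), there is a constant $v_0>0$ such that, with probability at least $1/2$, the increment of $\zeta$ stays above $-z_0/8$ for time $v_0$ and above $-c$ afterwards. Independently, with a fixed positive probability, the increment of $U$ stays above $-z_0/8$ for time $v_0$ and above $c$ afterwards. On this event the payoff is zero. By (A14), the conditional variance of $Z_n$ at any point of a cell is therefore at least $a_0^2/c$.

Let $n_1$ be the last date of the cell $A$. Condition on the path up to $n_1$, on the event that it stays in the interval throughout the block. By (A14), $Z_n=\gamma^{n_1-n}Z_{n_1}$ for each date $n$ of the block. Thus $\xi_A$ is an affine function of $Z_{n_1}$ with slope at least $1/(cL^2)$. We conclude that

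$$\mathrm E\xi_A^2\ge\frac1{cL^5}.$$

Let $\Sigma_A$ be the sum of $\xi_A$ over $M$ independent paths, and put $v=\mathrm E\Sigma_A^2\ge M/(cL^5)$. Since $M\ge N$, we have $v\ge1$ for large $N$, and so $\mathrm E\Sigma_A^4\le3v^2+v\le4v^2$. Hölder's inequality gives $\mathrm E|\Sigma_A|\ge\sqrt v/2$. Hence

$$\mathrm E\sum_A|\Sigma_A|\ge4M\eta,\qquad\eta:=a_1\sqrt{L/M},$$

for a constant $a_1>0$ that does not depend on $k$.

Replacing one path changes $\sum_A|\Sigma_A|$ by at most $2$. By the bounded differences inequality [17], with probability at least $1-e^{-2a_1^2L}$,

$$\frac1M\sum_A|\Sigma_A|\ge2\eta. \tag{A15}$$

*Step 3: the class.* Let $\mathcal F_k$ consist of the $2^{L^3}$ functions $f_k+\eta\sum_A\pm1_A$, where $A$ runs over the cells for $k$. For large $N$, we have $\eta<a_0$. By (A14), all these functions have the policy $\tau(f_k)$.

Let $\mathcal E$ consist of all the $C_k$ and their iterates under the map $f\mapsto C^{\tau(f)}$. By (6) with zero errors, each orbit equals $C^*$ from step $N$ onward. Thus $C^*\in\mathcal E$ and $|\mathcal E|\le N(N+1)$. The class

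$$\mathcal F=\mathcal E\cup\bigcup_k\mathcal F_k$$

has $\varepsilon(\mathcal F)=0$ and, for large $N$, $\log|\mathcal F|\le(\log N)^6$. Start the algorithm from any member of $\bigcup_k\mathcal F_k$.

*Step 4: one regression.* Suppose that the current policy is $\tau(f_{k-1})$. Let $\widehat R(f)$ be the criterion (4) at $f$ minus its value at $C_k$.

For a fixed $f$ with values in $[0,1]$, this is an average of $M$ independent variables in $[-1,1]$. Each has mean $\mu=\|f-C_k\|^2$ and second moment at most $4\mu$. Bernstein's inequality [17] gives

$$\mathrm P\big(|\widehat R(f)-\mu|>\mu+x\big)\le2e^{-Mx/10}\qquad(x>0).$$

Apply this with $x=\eta^2/2$ to $f_k$ and to all members of $\mathcal E$. By (A12) and $M\le N^{5/2}$, we have $\|f_k-C_k\|^2\le c/M\le\eta^2/4$ for large $N$. Since $\log|\mathcal E|=o(L)$, there is an event of probability at least $1-e^{-L/c}$ on which (A15) holds and

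$$\widehat R(f_k)\le\eta^2,\qquad\min_{f\in\mathcal E}\widehat R(f)\ge-\eta^2/2 .$$

Choose $f\in\mathcal F_k$ whose sign on each cell agrees with that of $\Sigma_A$. The functions $f-f_k$ and $f_k-C_k$ are supported on disjoint sets of dates. On the event above, it follows that

$$\widehat R(f)\le\widehat R(f_k)+\eta^2-\frac{2\eta}M\sum_A|\Sigma_A|\le-2\eta^2 .$$

No minimizer of (4) then lies in $\mathcal E$, so the next policy is $\tau(f_{k'})$ for some $k'$.

Each iteration uses fresh paths. A union bound shows that, with probability at least $1-Je^{-L/c}$, the output is one of the policies $\tau(f_k)$. By the proof of Theorem 2, each has value at most $\beta$. □
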